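# The Price of Optimality in High-Dimensional Transport Map Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model needs some map from Gaussian noise to the data, but it need not be the optimal transport (OT) map. We show that in high dimension this freedom separates polynomial from stretched-exponential sample complexity. Our source is the standard Gaussian on $\mathbb R^d$, and our targets are its images under bi-Lipschitz maps with an absolute constant. Over this class, polynomially many samples suffice to estimate a valid transport map to any fixed error per coordinate. Estimating the OT map to a small constant error per coordinate requires $\exp(d^{1/2-o(1)})$ samples, and still requires $\exp(d^{1/6-o(1)})$ samples when the log-density has bounded Hessian. The proof uses an explicit smooth target for which every nearly optimal map is sensitive to noise of variance $O(1/d)$. We also give a computational separation. If learning parity with noise is hard, there are explicit normalizing flows whose OT maps no polynomial-time algorithm approximates appreciably better than the zero map does.

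## 1 Introduction

Normalizing flows, diffusion models and flow matching all produce a transformation of a Gaussian vector whose law approximates the data distribution. Optimal transport singles out one such transformation, the Brenier map [7]. It is natural to ask what is lost by insisting on it.

Balakrishnan [4] recently made this question precise by comparing the minimax risk of estimating the OT map with that of estimating any valid transport map. He showed that the two are comparable under strong stability assumptions, and gave two planar examples in which they differ. The first has a fixed source, but its target class changes with the sample size $n$, and the bounds for the two risks are of orders $1/n$ and $1/n^2$. The second has an exponential gap, but its source degenerates as $n$ grows. This leaves open whether optimality is a serious statistical obstacle for a Gaussian source and well-behaved targets. The same paper asks whether a computational separation can be proved.

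We answer both questions by following the dependence on the dimension. Consider the targets generated from a Gaussian by a bi-Lipschitz map with an absolute constant. These have full support and satisfy a dimension-free log-Sobolev inequality, and a trivial estimator has risk $O(d)$. Our main result, Theorem 2, states that over this class
$$
\frac{\mathfrak M_{\rm valid}}{d}\lesssim \frac{\log d}{\log n}+\frac1d,
\qquad\text{while}\qquad
\frac{\mathfrak M_{\rm OT}}{d}\gtrsim 1\quad\text{for all } n\le \exp\big(d^{1/2-o(1)}\big).
$$
At a fixed error per coordinate, the curse of dimensionality in this model therefore comes entirely from the demand for optimality.

The starting point is an observation about codes. If the target is uniform on a linear code, an encoder is a valid transport map, whereas the OT map is the nearest-codeword decoder. For a sparse code the encoder can be smoothed into a well-conditioned flow, while every approximate decoder remains extremely sensitive to its input. This yields Theorem 1, which shows that a dimension-free bi-Lipschitz transport can exist even when every nearly optimal one has Lipschitz constant $\gtrsim\sqrt d$.

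Sensitivity of one map is not yet a statistical lower bound. The main step is to build many nearly identical smooth targets whose OT maps feed the decoder different pseudo-random perturbations of its input. The observation about codes also gives a computational separation under a standard cryptographic assumption (Theorem 3).

### 1.1 Notation

We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ for the distribution function of $\gamma_1$. The Euclidean norm is $|\cdot|$, the operator norm of a matrix or multilinear form is $\|\cdot\|_{\rm op}$, and $\|R\|$ is the $L^2(\gamma_d)$ norm of a map $R$. For $\nu\in\mathcal P_2(\mathbb R^d)$, let $T_\nu$ be a Borel version of the quadratic OT map from $\gamma_d$ to $\nu$. Set
$$
v(\nu):=\max_{X\sim\gamma_d,\;Y\sim\nu}\mathbb E\langle X,Y\rangle=\mathbb E\langle X,T_\nu(X)\rangle\ge 0 .
$$
By Cauchy–Schwarz, $|v(\nu)-v(\nu')|\le\sqrt d\,W_2(\nu,\nu')$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log d$. The binary entropy function is $h_2$.

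## 2 Background

### 2.1 The Minimax Framework

The source is $\gamma_d$, and we observe $n$ independent samples from an unknown $\nu$ in a class $\mathfrak N$. Following [4], define
$$
\mathfrak M_{\rm OT}(\mathfrak N)=\inf_{\widehat T}\sup_{\nu\in\mathfrak N}\mathbb E\|\widehat T-T_\nu\|^2,
\qquad
\mathfrak M_{\rm valid}(\mathfrak N)=\inf_{\widehat T}\sup_{\nu\in\mathfrak N}\mathbb E\inf_{T_\#\gamma_d=\nu}\|\widehat T-T\|^2 .
$$
When $\widehat T_\#\gamma_d$ has a density, the valid loss equals $W_2^2(\widehat T_\#\gamma_d,\nu)$ [4, Lemma 2].

For $L\ge1$, let $\mathfrak N_d(L)$ consist of the measures $S_\#\gamma_d$, where $S$ is a smooth diffeomorphism of $\mathbb R^d$ with
$$
L^{-1}|x-x'|\le |S(x)-S(x')|\le L|x-x'|,\qquad |S(0)|\le L\sqrt d .
$$
Let $\mathfrak N^{\rm sm}_d(L)$ be the subclass whose densities $e^{-V}$ also satisfy $\|\nabla^2V\|_{\rm op}\le L$ everywhere. Neither class depends on $n$.

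### 2.2 Estimation, Regularity and Computation of OT Maps

Minimax rates for smooth OT maps in fixed dimension were obtained in [20, 24]. The potentials there are smooth and strongly convex, which is the regime where [4] shows the two risks to be comparable.

Without such assumptions, the OT map is still Hölder continuous as a function of the target [12]. For log-concave sources and bounded targets the sharp exponent in $W_2$ is now known to be $1/3$ [22, 25, 27, 31], with a constant polynomial in $d$. Wang and Wang [31] also show that this constant must grow with $d$, using a cube as the source and finitely supported targets. A statistical separation needs more than an unstable pair of targets, since it requires a family too large to be resolved by the samples.

Caffarelli's theorem [9] gives a dimension-free Lipschitz bound on $T_\nu$ when $\nu$ is strongly log-concave. Non-optimal Lipschitz maps were constructed for wider classes by heat flow [14, 21], and Gwóźdź [18] recently proved a dimension-free bound for the OT map to log-Lipschitz perturbations of the Gaussian. Theorem 1 shows that there is no general passage from such non-optimal maps to the optimal one.

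On the computational side, computing the semi-discrete OT cost to high precision is #P-hard [30]. Beigi et al. [5] study transport maps that run in time polynomial in the dimension. Theorem 3 concerns constant relative error at a typical input.

## 3 Main Results

Section 3.1 gives two general lemmas that let us locate an OT map without solving for it. Section 3.2 constructs one target with a noise-sensitive OT map, and Section 3.3 perturbs it to prove the statistical separation. Section 3.4 treats computation. Proofs are in Appendix A.

### 3.1 Structural Results

**Lemma 1** (Nearly optimal couplings). *Let $\nu\in\mathcal P_2(\mathbb R^N)$, and let $X\sim\gamma_N$ and $Y\sim\nu$ satisfy $\mathbb E\langle X,Y\rangle\ge v(\nu)-\eta$. Then for every $t\in(0,1]$,*
$$
\mathbb E|Y-T_\nu(X)|\le\sqrt{2\pi}\,\Big(t\,v(\nu)+\frac{\eta}{2t}\Big).
$$
*In particular, $\mathbb E|Y-T_\nu(X)|\le 6\sqrt{\eta N}$ if $v(\nu)\le 2N$ and $\eta\le1$.*

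Coercivity bounds of this kind appear in [15, 23]. What matters here is the scale: an excess cost below a small constant, out of a total of order $N$, determines the map to small relative error.

The next lemma shows that a deformation of the target can imitate a change in the transport cost.

**Lemma 2** (Simulating a perturbed cost). *Let $\nu\in\mathcal P_2(\mathbb R^N)$. Let $u:\mathbb R^{d-N}\times\mathbb R^N\to\mathbb R$ be smooth, with $u$ and $\nabla u$ bounded and $\|\nabla^2u\|_{\rm op}\le1/2$. Set*
$$
\Gamma(g,y):=(g+\nabla_g u(g,y),\,y),\qquad \nu_u:=\Gamma_\#(\gamma_{d-N}\otimes\nu).
$$
*Let $(Z,X)\sim\gamma_{d-N}\otimes\gamma_N$, and let $Y^*$ be the last $N$ coordinates of $T_{\nu_u}(Z,X)$. Then $Y^*\sim\nu$, and for every $(G,Y)\sim\gamma_{d-N}\otimes\nu$ coupled with $(Z,X)$,*
$$
\mathbb E\big[\langle X,Y^*\rangle+u(Z,Y^*)\big]\ge\mathbb E\big[\langle X,Y\rangle+u(Z,Y)\big]-\mathbb E|Z-G|^2 .
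$$

### 3.2 A Smooth Target with a Noise-Sensitive OT Map

Let $F:\mathbb R^k\to\mathbb R^m$ have monomials with coefficient one as its coordinates. Call $F$ *$\ell$-sparse* if each monomial has degree at most $\ell$ and each variable occurs in at most $\ell$ monomials. For $N\ge m+k$ and $s\in\{\pm1\}^k$, define the codeword $\mathsf c_s:=(0,F(s))\in\mathbb R^N$. Let $\nu_F$ be its law for uniform $s$.

To smooth the encoder, fix a smooth compactly supported $\kappa:\mathbb R\to[0,1]$ with $\kappa(0)=1$ and $|\kappa'|\le1/2$. For $\lambda\in(0,1/2]$ and $(g,g')\in\mathbb R^{N-m}\times\mathbb R^m$, put
$$
S_{F,\lambda}(g,g'):=\Big(\lambda g,\ \big(\lambda g'_j+\kappa(\lambda g'_j)\,F_j(\tanh(g_1/\lambda),\dots,\tanh(g_k/\lambda))\big)_{j\le m}\Big).
$$
This is an increasing triangular map, that is, an autoregressive flow. Write $\nu_{F,\lambda}:=(S_{F,\lambda})_\#\gamma_N$. Each output coordinate is at most one larger in absolute value than the corresponding input, so $\|S_{F,\lambda}\|\le2\sqrt N$ and $v(\nu_{F,\lambda})\le2N$.

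**Lemma 3** (Codes and flows). *The map $T_{\nu_F}$ sends almost every $x$ to the codeword maximizing $\langle x,\mathsf c_s\rangle$. If $F$ is $\ell$-sparse, then*
$$
\nu_{F,\lambda}\in\mathfrak N_N^{\rm sm}\big((\ell/\lambda)^C\big),\qquad W_2^2(\nu_{F,\lambda},\nu_F)\le C\ell^2\lambda N .
$$

Fix $\delta:=10^{-5}$, and let $\operatorname{dist}(s,s')$ be the Hamming distance from $s$ to $\{s',-s'\}$. This is a pseudometric. The next lemma is the expander-walk construction of Rozenman and Wigderson, as presented by Ta-Shma [29].

**Lemma 4** (A sparse code). *For every $D_0$ there are integers $D\ge D_0$ and $\ell$ such that, for all large $k$ and $m=Dk$, there is an explicit $\ell$-sparse $F$ with*
$$
|\langle \mathsf c_s,\mathsf c_{s'}\rangle|\le\delta m\qquad\text{whenever }\operatorname{dist}(s,s')\ge\delta k. \tag{1}
$$

We take $D_0\ge2$ to be the absolute constant fixed in the proof of Lemma 6. Given a large $N$, set
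$$
k:=\Big\lfloor \frac N{D+1}\Big\rfloor,\quad m:=Dk\ge \frac N2,\quad \Theta:=\sqrt{2mk\log2},\quad \sigma^2:=\frac{100}k,\quad\rho:=\sqrt{1-\sigma^2}.
$$
Since $\Theta\asymp N$, Lemma 3 provides an absolute constant $\lambda$ for which $\nu_\star:=\nu_{F,\lambda}$ satisfies
$$
W_2(\nu_\star,\nu_F)\le10^{-4}\,\Theta/\sqrt N. \tag{2}
$$
Write $S_\star:=S_{F,\lambda}$ and $T_\star:=T_{\nu_\star}$. Then $\nu_\star\in\mathfrak N_N^{\rm sm}(L_\star)$ for an absolute constant $L_\star$.

We say that $y\in\mathbb R^N$ *decodes* $x\in\mathbb R^N$ if there is an $s$ with
$$
|y-\mathsf c_s|\le\sqrt m/4\qquad\text{and}\qquad\langle x,\mathsf c_s\rangle\ge0.9\,\Theta .
$$

**Lemma 5** (Nearly optimal maps decode). *There is an absolute constant $c_0>0$ such that the following holds for large $N$. If*
$$
W_2(R_\#\gamma_N,\nu_\star)\le c_0\sqrt N\quad\text{and}\quad\|R-\mathrm{id}\|\le W_2(\gamma_N,\nu_\star)+c_0\sqrt N, \tag{3}
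$$
*then $R(X)$ decodes $X\sim\gamma_N$ with probability at least $0.95$.*

Let $\mathsf a$ be the law of $\sqrt2\sin U$ for $U$ uniform on $[0,2\pi]$. It is symmetric and has unit variance.

**Lemma 6** (Decoding is unpredictable). *Let $X\sim\gamma_N$, let $\vartheta$ be independent of $X$ with law $\gamma_N$ or $\mathsf a^{\otimes N}$, and put $X':=\rho X+\sigma\vartheta$. For large $N$ and all Borel maps $P,Q:\mathbb R^N\to\mathbb R^N$,*
$$
\mathbb P\big(P(X')\text{ decodes }X',\ |P(X')-Q(X)|\le\sqrt m/4\big)\le1/16 .
$$

The proof is an overlap gap argument, a method developed for random optimization problems in [11, 16, 17]. We use the reversible-chain form of the argument due to Huang and Sellke [19], which reaches the noise level $\sigma^2\asymp1/N$. Taking $N=d$, Lemmas 5 and 6 give the following.

**Theorem 1** (Nearly optimal maps are noise sensitive). *For all large $d$, the explicit target $\nu_\star\in\mathfrak N_d^{\rm sm}(L_\star)$ has the following property. Let $R$ satisfy (3), as does any map with $\|R-T_\star\|\le c_0\sqrt d$. If $X,X'$ are standard Gaussian vectors with correlation in $[0,1-C/d]$, then*
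$$
\mathbb E|R(X)-R(X')|^2\ge d/40 .
$$
*Consequently, the Lipschitz constant of $R$ is at least $c\sqrt d$, and if $R$ is a polynomial its degree is at least $cd$.*

The threshold $1/d$ is sharp. If $X,X'$ have correlation $1-\varepsilon$, then Lemma 1 with $Y=T_\nu(X')$ and $t=\sqrt\varepsilon$ gives $\mathbb E|T_\nu(X)-T_\nu(X')|\le4v(\nu)\sqrt\varepsilon$ for every target $\nu$.

### 3.3 The Statistical Separation

We now use additional source coordinates as a seed for the noise $\vartheta$ in Lemma 6. The rule that turns the seed into noise will be hidden in the target.

Fix $\beta\in(0,1/2)$, and set $r:=\lfloor d^\beta\rfloor$ and $N:=r\lfloor d/(3r)\rfloor$. Let $\nu_\star$ be the target on $\mathbb R^N$ constructed above, so that $m\ge d/8$ and $\sigma\asymp d^{-1/2}$. Write a seed $z\in\mathbb R^{d-N}$ as $(a,b,z')$ with $a,b\in\mathbb R^N$. The coordinates $z'$ are unused. Partition $\{1,\dots,N\}$ into blocks $J$ of size $r$, and put $z_J:=(a_J,b_J)$.

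The unknown parameter is a family $\Xi=(\Xi_J)$ of $r\times2^r$ matrices with rows indexed by $J$. We draw their entries independently from $\gamma_1$. Define
$$
\mathbf e(a_J):=\bigotimes_{i\in J}(\cos a_i,\sin a_i)\in\mathbb R^{2^r},
$$
and, for $j\in J$,
$$
\vartheta_j(z):=\sqrt2\,\sin\Big(2\pi M\,\Phi(b_j)+(\log d)\,\big(\Xi_J\,\mathbf e(a_J)\big)_j\Big).
$$
Here $M$ is a large integer constant. The first term in the phase oscillates rapidly, which will make the penalty $\mathbb E|Z-G|^2$ in Lemma 2 small. The second term has exponentially many degrees of freedom.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-4,4]$ and supported in $[-5,5]$. Set $u:=\sum_Ju_J$, where
$$
u_J(z,y):=\frac\sigma\rho\,\zeta\Big(\frac{|z_J|^2}r\Big)\sum_{j\in J}\vartheta_j(z)\,y_j\,\zeta\Big(\frac{y_j}{\log d}\Big).
$$
With $\Gamma$ as in Lemma 2, our targets are
$$
\nu_\Xi:=\Gamma_\#\nu_0,\qquad\nu_0:=\gamma_{d-N}\otimes\nu_\star .
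$$
Put $L:=2L_\star$. The next three lemmas hold for $d$ sufficiently large, depending on $\beta$ and $M$.

**Lemma 7** (Regularity of the targets). *There is a set $\mathcal R$ with $\mathbb P(\Xi\in\mathcal R)\ge1/2$ such that for every $\Xi\in\mathcal R$:*

1. *The function $u$ satisfies the hypotheses of Lemma 2, and $\sup|\Gamma-\mathrm{id}|^2=\widetilde O(r)$.*
2. *We have $\nu_\Xi\in\mathfrak N_d(L)$ and $d\nu_\Xi/d\nu_0\le e^d$.*
3. *If $\beta<1/6$, then $\nu_\Xi\in\mathfrak N_d^{\rm sm}(L)$.*

**Lemma 8** (Locating the OT map). *The integer $M$ can be fixed as an absolute constant so that the following holds for every $\Xi\in\mathcal R$. Let $(Z,X)\sim\gamma_d$, let $Y^*$ be the last $N$ coordinates of $T_{\nu_\Xi}(Z,X)$, and put $X':=\rho X+\sigma\vartheta(Z)$. With probability at least $0.9$,*
$$
T_\star(X')\text{ decodes }X'\qquad\text{and}\qquad|Y^*-T_\star(X')|\le\sqrt m/8 .
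$$

**Lemma 9** (No map serves many targets). *Let $H:=\lfloor e^{r/2}\rfloor$. For every Borel map $R:\mathbb R^d\to\mathbb R^d$,*
$$
\mathbb P\big(\Xi\in\mathcal R,\ \|R-T_{\nu_\Xi}\|^2\le m/1000\big)\le4^{-H}.
$$

For valid maps, Hermite truncation and a minimum-distance estimator in the style of Yatracos [33] give the complementary upper bound.

**Lemma 10** (Estimating a valid map). *For all $L'\ge1$ and $d,n\ge2$,*
$$
\mathfrak M_{\rm valid}(\mathfrak N_d(L'))\le CL'^2\Big(1+\frac{d\log d}{\log n}\Big).
$$

Lemmas 7, 9 and 10 combine to give our main result.

**Theorem 2** (Polynomial versus stretched-exponential sample complexity). *There are absolute constants $L,c,C$ such that for every $\alpha\in(0,1/2)$ and $d\ge d_0(\alpha)$, the class $\mathfrak N=\mathfrak N_d(L)$ satisfies*
$$
\mathfrak M_{\rm valid}(\mathfrak N)\le C\Big(1+\frac{d\log d}{\log n}\Big)\qquad\text{for all }n\ge2, \tag{4}
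$$
*while*
$$
\mathfrak M_{\rm OT}(\mathfrak N)\ge cd\qquad\text{for all }n\le\exp(d^\alpha). \tag{5}
$$
*Moreover, for every collection of at most $\exp(\exp(d^\alpha))$ maps, some $\nu\in\mathfrak N$ has $\|R-T_\nu\|^2\ge cd$ for all $R$ in the collection. If $\alpha<1/6$, the same statements hold for $\mathfrak N=\mathfrak N_d^{\rm sm}(L)$.*

**Consequences for model size.** The last assertion applies to any fixed encoding of maps, for instance by neural networks with finite-precision weights. For some target in the class, no description of $\exp(d^\alpha)$ bits approximates the OT map, however that description is obtained. On every target used in the proof, the single sparse flow $(\mathrm{id},S_\star)$ has valid loss $\widetilde O(d^\beta)=o(\sqrt d)$ by Lemma 7, without using any data.

**Relation to stability assumptions.** If $L^{-1}I\preceq\nabla^2V\preceq LI$, then Caffarelli's theorem and [4, Lemma 1 and Proposition 1] show that the two minimax risks agree up to a dimension-free factor. On $\{\nu_\Xi:\Xi\in\mathcal R\}$, with $n$ polynomial in $d$, their ratio is at least $d^{1-\beta-o(1)}$, and $\beta$ may be arbitrarily small. Strong log-concavity therefore cannot be relaxed to a log-Sobolev inequality in that comparison, even when $\nabla^2V$ stays bounded.

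### 3.4 A Computational Separation

We use the decisional *learning parity with noise* (LPN) assumption [6]. Let $\mathbf A\in\mathbb F_2^{m\times k}$ and $s\in\mathbb F_2^k$ be uniform, with $m$ any fixed polynomial in $k$. Let $\xi$ have independent Bernoulli$(1/4)$ entries. The assumption is that every randomized polynomial-time algorithm distinguishes $(\mathbf A,\mathbf As+\xi)$ from a uniform pair with advantage $k^{-\omega(1)}$.

Algorithms below read polynomially many bits of their real inputs, and we take the cutoff $\kappa$ to be polynomial-time computable.

**Theorem 3** (Computational separation). *Assume LPN and fix $\varepsilon>0$. Along a polynomially growing sequence of dimensions $d$, there are triangular flows $S_{\mathbf A}$, indexed by a uniformly random binary matrix $\mathbf A$ of polynomial size, with the following properties.*

1. *The map $(\mathbf A,x)\mapsto S_{\mathbf A}(x)$ is computable in polynomial time, and $\nu_{\mathbf A}:=(S_{\mathbf A})_\#\gamma_d$ belongs to $\mathfrak N_d^{\rm sm}(d^\varepsilon)$.*
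2. *Every randomized polynomial-time algorithm $\widehat T$ satisfies, for $X\sim\gamma_d$,*
$$
\mathbb E|\widehat T(\mathbf A,X)-T_{\nu_{\mathbf A}}(X)|^2\ge(1-o(1))\,\mathbb E|T_{\nu_{\mathbf A}}(X)|^2 .
$$

Here the algorithm knows the target completely and can evaluate a map with valid loss zero. For the OT map, it asymptotically does no better than the output $0$.

## 4 Discussion

The separations above need no gaps in the support, no small densities and no unusual source. They arise because minimizing the transport cost makes the map solve a global optimization problem at each input. Producing a sample requires no such optimization.

Several limitations remain. The absolute constant $L$ is very large, and we do not know how small it can be made. We have no matching upper bound for the exponents $1/2$ and $1/6$. The estimator in Lemma 10 is not computationally efficient, and we do not claim that the particular maps defined by diffusion or flow matching attain its rate.

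Finally, Theorem 3 lets the conditioning grow as $d^\varepsilon$. With absolute constants and an explicit target, Theorem 1 excludes only noise-stable maps, such as polynomials of degree $o(d)$. Hardness against all polynomial-time algorithms in that setting remains open.

## A Detailed Proofs

We use standard facts about Hermite expansions [3], concentration [8] and Gaussian comparison [32].

### A.1 Proof of Lemma 1

Let $G\sim\gamma_N$ be independent of $(X,Y)$. Put $Y':=Y$ if $\langle G,Y-T_\nu(X)\rangle>0$, and $Y':=T_\nu(X)$ otherwise. Given $(X,Y)$, the two choices either coincide or are equally likely. Hence $Y'\sim\nu$ and $\mathbb E\langle X,Y'\rangle\ge v(\nu)-\eta/2$. Also
$$
\mathbb E\langle G,Y'\rangle=\mathbb E\langle G,Y-T_\nu(X)\rangle_+=\mathbb E|Y-T_\nu(X)|/\sqrt{2\pi}.
$$
The vector $\sqrt{1-t^2}X+tG$ has law $\gamma_N$, so its expected inner product with $Y'$ is at most $v(\nu)$. Therefore
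$$
v(\nu)\ge(1-t^2)v(\nu)-\eta/2+t\,\mathbb E|Y-T_\nu(X)|/\sqrt{2\pi}.
$$
This is the first claim. For the second, take $t=\sqrt{\eta/(4N)}$. ∎

### A.2 Proof of Lemma 2

Since $\|\nabla\Gamma-I\|_{\rm op}\le1/2$, the map $\Gamma$ is a diffeomorphism. Thus $T_{\nu_u}(Z,X)=\Gamma(G^*,Y^*)$ with $(G^*,Y^*)\sim\gamma_{d-N}\otimes\nu$. Define
$$
\mathcal B(z,g,y):=\tfrac12|z-g|^2+u(z,y)-u(g,y)-\langle\nabla_gu(g,y),z-g\rangle .
$$
Taylor's theorem gives $0\le\mathcal B\le|z-g|^2$. Direct expansion gives
$$
\langle(z,x),\Gamma(g,y)\rangle=\langle x,y\rangle+u(z,y)-\mathcal B(z,g,y)+\tfrac12|z|^2+\Big[\tfrac12|g|^2+\langle g,\nabla_gu(g,y)\rangle-u(g,y)\Big].
$$
The last two terms have the same expectation under every coupling. Hence $(G^*,Y^*)$ maximizes $\mathbb E[\langle X,Y\rangle+u(Z,Y)-\mathcal B(Z,G,Y)]$, and the bounds on $\mathcal B$ finish the proof. ∎

### A.3 Proof of Lemma 3

The vectors $F(s)$ form a group under coordinatewise multiplication. The corresponding sign changes preserve $\gamma_N$ and act transitively on codewords. So the maximizing codeword, which is almost surely unique, has law $\nu_F$. It is the gradient of the convex function $\max_s\langle x,\mathsf c_s\rangle$, and hence equals $T_{\nu_F}$ by Brenier's theorem.

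For $|f|\le1$, the function $t\mapsto t+f\kappa(t)$ has derivative in $[1/2,3/2]$. Its inverse $\tau(t,f)$ is smooth and equals $t$ for large $|t|$. For $(y,y')\in\mathbb R^{N-m}\times\mathbb R^m$, write $f_j(y):=F_j(\tanh(y_1/\lambda^2),\dots,\tanh(y_k/\lambda^2))$. Then
$$
S_{F,\lambda}^{-1}(y,y')=\lambda^{-1}\big(y,(\tau(y_j',f_j(y)))_j\big),
$$
and, up to an additive constant, the negative log-density is
$$
V(y,y')=\frac{|y|^2}{2\lambda^2}+\sum_j\Big[\frac{\tau(y'_j,f_j(y))^2}{2\lambda^2}-\log\partial_t\tau(y'_j,f_j(y))\Big].
$$
The $j$th summand equals $y_j'^2/(2\lambda^2)$ when $y_j'$ is outside a fixed compact set. It follows that the entries of $\nabla S_{F,\lambda}$, $\nabla S_{F,\lambda}^{-1}$ and $\nabla^2V$ are bounded by $(\ell/\lambda)^C$. These matrices have at most $(\ell+1)^2$ nonzero entries in each row and column, which bounds their operator norms. Also $|S_{F,\lambda}(0)|\le\sqrt N$.

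Finally, couple $S_{F,\lambda}(G,G')$ with $\mathsf c_s$, where $s_i=\operatorname{sgn}G_i$. We have $\mathbb E|\tanh(G_i/\lambda)-s_i|^2\le C\lambda$ and $|\kappa(\lambda G_j')-1|\le\lambda|G_j'|$. So each coordinate has mean squared error at most $C\ell^2\lambda$. ∎

### A.4 Proof of Lemma 4

For every even $\Delta\ge4$ and all large $k$, there is an explicit $\Delta$-regular graph on $k$ vertices whose nontrivial eigenvalues are at most $2\sqrt{\Delta-1}+1$ in absolute value [2]. Fix $\Delta$ so large that its transition matrix $K$ satisfies $\|K-K_0\|_{\rm op}\le\delta/2$, where $K_0:=\mathbf 1\mathbf 1^\top/k$.

Index the coordinates of $F$ by the walks $(i_0,\dots,i_{2t})$, with monomials $s_{i_0}\cdots s_{i_{2t}}$. Then $D=\Delta^{2t}$, and $F$ is $(2t+1)D$-sparse. With $\Pi:=\operatorname{diag}(s_is_i')$,
$$
\langle \mathsf c_s,\mathsf c_{s'}\rangle/m=k^{-1}\mathbf 1^\top\Pi(K\Pi K\Pi)^t\mathbf 1 .
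$$
If $\operatorname{dist}(s,s')\ge\delta k$, then $\|K_0\Pi K_0\|_{\rm op}\le1-2\delta$, and so $\|K\Pi K\|_{\rm op}\le1-\delta$. It remains to choose $t$ with $(1-\delta)^t\le\delta$ and $\Delta^{2t}\ge D_0$. ∎

### A.5 Proof of Lemma 5

Let $\mathsf M:=\max_s\langle X,\mathsf c_s\rangle$. Then $\mathbb E\mathsf M\le\Theta$ and $\operatorname{Var}\mathsf M\le m$. A greedy choice gives at least $2^{(1-h_2(\delta))k-1}$ messages at mutual distance at least $\delta k$. By Lemma 3, (1) and the Sudakov–Fernique inequality,
$$
v(\nu_F)=\mathbb E\mathsf M\ge(1-o(1))\sqrt{(1-\delta)(1-h_2(\delta))}\,\Theta\ge0.999\,\Theta .
$$
By (2), $v(\nu_\star)\ge0.9989\,\Theta$. Under (3),
$$
2\,\mathbb E\langle X,R(X)\rangle=N+\|R\|^2-\|R-\mathrm{id}\|^2\ge2v(\nu_\star)-Cc_0N .
$$
Let $\mathsf c(X)$ be a codeword nearest to $R(X)$. If $c_0$ is small enough, then $\mathbb E\langle X,R(X)\rangle\ge0.998\,\Theta$ and
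$$
\|R-\mathsf c\|\le W_2(R_\#\gamma_N,\nu_F)\le10^{-3}\Theta/\sqrt N .
$$
Hence $\mathbb E\langle X,\mathsf c(X)\rangle\ge0.997\,\Theta$, and
$$
\mathbb E(\Theta-\langle X,\mathsf c(X)\rangle)_+\le0.003\,\Theta+\mathbb E(\mathsf M-\Theta)_+\le0.003\,\Theta+\sqrt m\le0.004\,\Theta .
$$
By Markov's inequality, the event $\langle X,\mathsf c(X)\rangle<0.9\,\Theta$ has probability at most $0.04$, and the event $|R(X)-\mathsf c(X)|>\sqrt m/4$ has probability at most $0.01$. ∎

### A.6 Proof of Lemma 6

Let $E$ be the set of pairs $(x,x')$ described in the lemma, and let $q:=\mathbb P((X,X')\in E)$. Put $t:=\lceil3/\sigma^2\rceil\le k/25$. Form a Markov chain $X_0',X_1,X_1',\dots,X_t,X_t'$ by starting from the law of $X'$ and sampling alternately from the two conditional laws of $(X,X')$. The $N$ coordinates of this chain are independent and identically distributed. Let $\mathcal E$ be the event that $(X_i,X_{i-1}')\in E$ and $(X_i,X_i')\in E$ for all $1\le i\le t$.

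*A lower bound on $\mathbb P(\mathcal E)$.* Define $Kf(x):=\mathbb E[\mathbf 1_E(X,X')f(X')\mid X=x]$. The operator $K^*K$ is positive semidefinite, so Jensen's inequality for its spectral measure gives
$$
\mathbb P(\mathcal E)=\langle1,(K^*K)^t1\rangle\ge\langle1,K^*K1\rangle^t\ge q^{2t}. \tag{6}
$$

*The endpoints are weakly correlated.* Consider a single coordinate. We have $\mathbb E[X'\mid X]=\rho X$, and for Gaussian noise also $\mathbb E[X\mid X']=\rho X'$. For noise $\mathsf a$, the law of $\vartheta$ given $X'=x$ is $\mathsf a$ reweighted by
$$
\exp\big(\sigma x\vartheta/\rho^2-\sigma^2\vartheta^2/(2\rho^2)\big). \tag{7}
$$
Since $\mathsf a$ is bounded and centered with unit variance, the conditional mean of $\vartheta$ is $\sigma x+O(\sigma^2(1+x^2))$. Substituting into $X=(X'-\sigma\vartheta)/\rho$ shows that $\mathbb E[X\mid X']=\rho X'+O(\sigma^3)$ in $L^2$.

Conditional expectations are contractions in $L^2$. Iterating, each coordinate of $X_0'$ has correlation $\rho^{2t}+O(t\sigma^3)$ with the same coordinate of $X_t'$. In absolute value this is at most $e^{-3}+o(1)\le0.1$.

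*An upper bound on $\mathbb P(\mathcal E)$.* On $\mathcal E$, let $s_i$ witness that $P(X_i')$ decodes $X_i'$. Both $P(X'_{i-1})$ and $P(X_i')$ are within $\sqrt m/4$ of $Q(X_i)$, so $|\mathsf c_{s_i}-\mathsf c_{s_{i-1}}|\le\sqrt m$. By (1), $\operatorname{dist}(s_i,s_{i-1})<\delta k$. Consequently, there is an $i$ such that either

- $\delta k\le\operatorname{dist}(s_0,s_i)<2\delta k$, or
- $i=t$ and $\operatorname{dist}(s_0,s_t)<\delta k$.

There are at most $t\,2^{k+1+h_2(2\delta)k}$ triples $(i,s,s')$ of these two types. For a fixed triple, put
$$
\Sigma:=\langle X_0',\mathsf c_s\rangle+\langle X_i',\mathsf c_{s'}\rangle .
$$
Its variance is $2m+2\varrho_i\langle\mathsf c_s,\mathsf c_{s'}\rangle$, where $\varrho_i$ is the common coordinate correlation. This is at most $2.2m$, by (1) for the first type and by the previous step for the second.

The variable $\Sigma$ is a sum of $m$ independent centered variables whose sub-Gaussian norms are bounded by a universal constant. Bernstein's inequality [8, Corollary 2.11] gives, with $C_0$ universal,
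$$
\mathbb P(\Sigma\ge1.8\,\Theta)\le\exp\Big(-\frac{(1.8\,\Theta)^2}{2(2.2m+C_0\Theta)}\Big).
$$
Since $\Theta/m=\sqrt{2\log2/D}$, we can fix $D_0$ so that $C_0\Theta\le0.1m$. The bound is then at most $2^{-1.4k}$.

On $\mathcal E$ some triple has $\Sigma\ge1.8\,\Theta$. As $h_2(2\delta)<10^{-3}$, a union bound gives $\mathbb P(\mathcal E)\le2^{-k/3}$ for large $k$. By (6), $q\le2^{-k/(6t)}\le1/16$. ∎

### A.7 Proof of Theorem 1

Apply Lemma 5, and Lemma 6 with Gaussian noise and $P=Q=R$. At correlation $\rho$, we have $|R(X)-R(X')|>\sqrt m/4$ with probability at least $0.88$. Hence $\mathbb E|R(X)-R(X')|^2\ge d/40$. In terms of the Hermite components $R_p$ of $R$,
$$
\mathbb E|R(X)-R(X')|^2=2\sum_p(1-\rho^p)\|R_p\|^2 .
$$
The bound therefore persists at all smaller nonnegative correlations, and $1-\rho\le C/d$.

The left side is at most $2(1-\rho)d\operatorname{Lip}(R)^2$, which gives the Lipschitz bound. If $R$ has degree $p$, it is at most $2p(1-\rho)\|R\|^2$. Since $\|R\|^2\le Cd$ by (3), this gives the degree bound. ∎

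### A.8 Proof of Lemma 7

*The set $\mathcal R$.* For uniform $\epsilon\in\{\pm1\}^r$ and $a,a'\in\mathbb R^r$, we have $\langle\mathbf e(a),\mathbf e(a')\rangle=\mathbb E e^{\mathrm i\langle\epsilon,a-a'\rangle}$. Differentiating and applying the Hölder and Khintchine inequalities gives, for $q\le5$ and $|w_1|,\dots,|w_q|\le1$,
$$
|\nabla^q\mathbf e(a)[w_1,\dots,w_q]|^2=\mathbb E\prod_{i\le q}\langle\epsilon,w_i\rangle^2\le C .
$$
For $1\le q\le4$, consider the Gaussian process $\langle w_0,\Xi_J\nabla^q\mathbf e(a)[w_1,\dots,w_q]\rangle$, indexed by $a\in[0,2\pi]^r$ and $|w_i|\le1$. Its variances are bounded, and its canonical metric is at most a constant times the Euclidean one. Its covering numbers at scale $t$ are thus at most $(1+C\sqrt r/t)^{6r}$.

Dudley's bound [13], Gaussian concentration and a union bound show that, with probability at least $1/2$, all these processes are bounded by $C\sqrt{r\log d}$. Let $\mathcal R$ be this event.

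*Derivatives of $u_J$.* Let $p(z)\in\mathbb R^J$ be the vector of phases in the definition of $\vartheta$. On $\mathcal R$, every derivative of $p$ of order $1$ to $4$ in unit directions has Euclidean norm $\widetilde O(\sqrt r)$.

The function $(p,y)\mapsto y\,\zeta(y/\log d)\sin p$ on $\mathbb R^2$ and its derivatives up to order four are $\widetilde O(1)$. By the chain rule, a $q$th derivative in unit directions of the sum over $j$ in $u_J$ is a bounded number of terms of the form
$$
\sum_{j\in J}\omega^{(0)}_j\omega_j^{(1)}\cdots\omega_j^{(l)},\qquad1\le l\le q,
$$
where $\max_j|\omega^{(0)}_j|=\widetilde O(1)$ and $|\omega^{(i)}|=\widetilde O(\sqrt r)$ for $i\ge1$. By Cauchy–Schwarz, such a term is $\widetilde O(r)$ if $l=1$ and $\widetilde O(r^{l/2})$ if $l\ge2$. The undifferentiated sum is $\widetilde O(r)$, and the radial cutoff has bounded derivatives. Therefore
$$
\|\nabla^qu_J\|_{\rm op}=\widetilde O\big(\sigma r^{\max(1,q/2)}\big),\qquad0\le q\le4. \tag{8}
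$$

*Claims 1 and 2.* Different $u_J$ depend on disjoint sets of variables, so $\|\nabla^2u\|_{\rm op}=\widetilde O(d^{\beta-1/2})=o(1)$. Also $|\Gamma-\mathrm{id}|^2\le(N/r)\,\widetilde O(\sigma^2r^2)=\widetilde O(r)$. Thus $\Gamma\circ(\mathrm{id},S_\star)$ witnesses $\nu_\Xi\in\mathfrak N_d(L)$.

Write $\Gamma_J$ for the action of $\Gamma$ on the variables $(g_J,y_J)\in\mathbb R^{3r}$. The change of variables formula gives
$$
\frac{d\nu_\Xi}{d\nu_0}=\exp\Big(-\sum_Jh_J\circ\Gamma_J^{-1}\Big),\qquad
h_J:=\log\det(I+\nabla_g^2u_J)-\langle g_J,\nabla_gu_J\rangle-\tfrac12|\nabla_gu_J|^2 .
$$
The determinant has size $2r$, and $|g_J|\le\sqrt{5r}$ on the support of $u_J$. By (8), $|h_J|=\widetilde O(\sigma r^2)$. The exponent is therefore $\widetilde O(r\sqrt d)$ in absolute value, which is at most $d$.

*Claim 3.* Let $\beta<1/6$. The first two derivatives of the log-determinant are bounded by
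$$
Cr\big(\|\nabla^3u_J\|_{\rm op}+\|\nabla^3u_J\|_{\rm op}^2+\|\nabla^4u_J\|_{\rm op}\big)=\widetilde O(\sigma r^3)=o(1).
$$
Those of the other two terms of $h_J$ are $\widetilde O(\sigma r^2)$. By (8), the first two derivatives of $\Gamma_J^{-1}$ are bounded. So the block-diagonal Hessian of $\sum_Jh_J\circ\Gamma_J^{-1}$ has operator norm $o(1)$. The log-density of $\nu_0$ has Hessian bounded by $L_\star$, and the claim follows. ∎

### A.9 Proof of Lemma 8

Fix $\Xi\in\mathcal R$ and write $Z=(A,B,Z')$. The variables $2\pi M\Phi(B_j)$ are independent and uniform modulo $2\pi$. Hence, conditionally on $(A,Z')$, the vector $\vartheta(Z)$ has law $\mathsf a^{\otimes N}$. In particular, $X'$ is independent of $(A,Z')$.

*Step 1: $X'$ is almost Gaussian.* Let $\mathrm{He}_p$ be the orthonormal Hermite polynomials. Their means under $\mathsf a$ vanish for $p=1,2,3$. The remaining means are uniformly bounded, because $|\mathrm{He}_p(x)|\le e^{x^2/4}$ [10]. Mehler's formula gives
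$$
\chi^2\big(\operatorname{law}(X_j')\,\|\,\gamma_1\big)=\sum_{p\ge1}\sigma^{2p}(\mathbb E\,\mathrm{He}_p(\vartheta_j))^2\le C\sigma^8 .
$$
By tensorization, the law of $X'$ is within $C\sqrt N\sigma^4\le CN^{-3/2}$ of $\gamma_N$ in total variation. Using only $X'$ and independent randomness, construct $\widetilde X\sim\gamma_N$ with $\mathbb P(\widetilde X\ne X')\le CN^{-3/2}$.

*Step 2: the perturbed cost.* Let $Y\sim\nu_\star$ be coupled arbitrarily with these variables. Hölder's inequality with exponents $4/3$, $8$ and $8$ gives
$$
\mathbb E|\langle X'-\widetilde X,Y\rangle|\le CN^{-9/8}\sqrt N\sqrt N=o(1).
$$
Each $|Z_J|^2$ is chi-squared with $2r$ degrees of freedom, and each $|Y_j|$ is stochastically dominated by one plus the absolute value of a standard Gaussian. So all cutoffs in $u(Z,Y)$ equal one, except on an event of probability $d^{-\omega(1)}$. On that event, removing them changes $u$ by at most $C|Y|$. Uniformly over couplings, therefore,
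$$
\mathbb E[\langle X,Y\rangle+u(Z,Y)]=\rho^{-1}\mathbb E\langle\widetilde X,Y\rangle+o(1). \tag{9}
$$

*Step 3: making the seed independent of $X'$.* Given $(A,Z',X')$, the variables $B_j$ are independent. By (7), the density of $B_j$ relative to $\gamma_1$ is $f_j\circ\Phi$, where $f_j$ has period $1/M$ and mean one, and
$$
\Delta_j:=\sup|f_j-1|\le e^{C\sigma(1+|X_j'|)}-1 .
$$
In particular, $\mathbb E\Delta_j^2\le C\sigma^2$. The conditional distribution function $\Phi_j$ of $B_j$ satisfies
$$
|\Phi_j-\Phi|\le\Delta_j\min(\Phi,\,1-\Phi,\,1/M).
$$
Let $\widetilde B_j:=\Phi^{-1}(\Phi_j(B_j))$, which is the optimal coupling of this conditional law with $\gamma_1$.

We use the inequality $W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$ [26, Theorem 1]. For $\mu=\gamma_1$ it bounds the conditional mean of $(B_j-\widetilde B_j)^2$ by $4\int(\Phi_j-\Phi)^2/\Phi'$. So $G:=(A,\widetilde B,Z')$ satisfies
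$$
\mathbb E|Z-G|^2\le CN\sigma^2\int_{\mathbb R}\frac{\min(\Phi,1-\Phi,1/M)^2}{\Phi'} .
$$
The factor $N\sigma^2$ is bounded. Since $\min(\Phi,1-\Phi)\le C\Phi'$, the integral tends to zero as $M\to\infty$ by dominated convergence. Fix $M$ so that $\mathbb E|Z-G|^2\le10^{-9}$.

Given $(A,Z',X')$, the vector $\widetilde B$ has law $\gamma_N$. Hence $G\sim\gamma_{d-N}$ is independent of $X'$, and thus of $\widetilde X$.

*Step 4: conclusion.* The pair $(G,T_\star(\widetilde X))$ has law $\gamma_{d-N}\otimes\nu_\star$. Lemma 2 and (9) give
$$
\mathbb E\langle\widetilde X,Y^*\rangle\ge v(\nu_\star)-10^{-8}.
$$
By Lemma 1 and $N\le2m$, we get $\mathbb E|Y^*-T_\star(\widetilde X)|\le10^{-3}\sqrt m$. This distance thus exceeds $\sqrt m/8$ with probability at most $0.008$. By Lemma 5, $T_\star(\widetilde X)$ decodes $\widetilde X$ with probability at least $0.95$. Finally, $\widetilde X=X'$ with probability $1-o(1)$. ∎

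### A.10 Proof of Lemma 9

Let $R'$ be the last $N$ coordinates of $R$. For any $\Xi$, let $\pi(\Xi)$ be the probability over $(Z,X)$ of the event
$$
T_\star(X')\text{ decodes }X',\qquad|T_\star(X')-R'(Z,X)|\le\sqrt m/4, \tag{10}
$$
where $X'=\rho X+\sigma\vartheta(Z)$. If $\Xi\in\mathcal R$ and $\|R-T_{\nu_\Xi}\|^2\le m/1000$, then Lemma 8 and Markov's inequality give $\pi(\Xi)\ge0.9-0.064\ge0.8$. It therefore suffices to show that $\mathbb E\,\pi(\Xi)^H\le0.2^H$.

Draw $(Z^i,X^i)\sim\gamma_d$ for $i\le H$, independently of each other and of $\Xi$. Let $E_i$ be the event (10) at the $i$th point, so that $\mathbb E\,\pi(\Xi)^H=\mathbb P(E_1\cap\dots\cap E_H)$. Let $\mathcal F_i$ be generated by the first $i$ points and the vectors $\Xi_J\mathbf e(A_J^l)$ for all $J$ and $l\le i$. Then $E_i\in\mathcal F_i$.

Condition on $\mathcal F_{i-1}$, and let $\Pi_J$ be the orthogonal projection onto the span of the $\mathbf e(A_J^l)$ with $l<i$. Given also the $i$th point, the entries of the vectors $\Xi_J\mathbf e(A^i_J)$ are independent Gaussians with variances $1-|\Pi_J\mathbf e(A_J^i)|^2$.

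The second moment matrix of $\mathbf e(A_J^i)$ is the $r$th tensor power of $\frac12\operatorname{diag}(1+e^{-2},1-e^{-2})$. Its operator norm is at most $0.57^r$, so
$$
\mathbb E\big[|\Pi_J\mathbf e(A^i_J)|^2\mid\mathcal F_{i-1}\big]\le H\cdot0.57^r\le0.94^r .
$$
All the variances are thus at least $1/2$, except with probability $2d\cdot0.94^r=o(1)$.

Modulo $2\pi$, a Gaussian of variance at least $\frac12\log^2d$ is within $Ce^{-(\log d)^2/4}$ of uniform in total variation, as its Fourier series shows. Hence, uniformly in the past, the conditional law of $(Z^i,X^i,\vartheta(Z^i))$ is within $o(1)$ of $\gamma_d\otimes\mathsf a^{\otimes N}$. Applying Lemma 6 for each $z$, with $P=T_\star$ and $Q=R'(z,\cdot)$, gives
$$
\mathbb P(E_i\mid\mathcal F_{i-1})\le1/16+o(1)\le0.2 .
$$
Multiplying over $i$ completes the proof. ∎

### A.11 Proof of Lemma 10

In this proof write $L$ for $L'$. Fix an integer $p\ge1$ and put $\epsilon:=L\sqrt{d/p}$.

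*A net.* Every generator $S$ of the class has $\|S\|\le2L\sqrt d$ and $\mathbb E\|\nabla S\|_F^2\le L^2d$. So it is within $\epsilon$ of its projection onto polynomial maps of degree less than $p$, a space of dimension at most $d(d+1)^{p-1}$. Take a maximal $\epsilon$-separated set of these projections. This gives generators $S_1,\dots,S_K$ such that every generator is within $3\epsilon$ of one of them, and
$$
\log K\le d(d+1)^{p-1}\log(5p).
$$

*The estimator.* Put $\nu_i:=(S_i)_\#\gamma_d$. For each pair choose a 1-Lipschitz $f_{ij}$ with $\int f_{ij}\,d(\nu_i-\nu_j)=W_1(\nu_i,\nu_j)$. Let $\|\mu\|_*:=\max_{i,j}|\int f_{ij}\,d\mu|$, and let $\widehat\nu$ be the empirical measure. Output $S_{\hat\imath}$, where $\hat\imath$ minimizes $\|\nu_i-\widehat\nu\|_*$. Choose $j$ with $W_2(\nu_j,\nu)\le3\epsilon$. Then
$$
W_1(\nu_{\hat\imath},\nu_j)\le2\|\nu_j-\widehat\nu\|_*\le6\epsilon+2\|\nu-\widehat\nu\|_* .
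$$
Each $f_{ij}\circ S$ is $L$-Lipschitz, so Gaussian concentration gives $\mathbb E\|\nu-\widehat\nu\|_*^2\le CL^2\log(2K)/n$.

*From $W_1$ to $W_2$.* Take a $W_1$-optimal coupling of two members of the class, and condition it on the event that the distance is at most $2W_1$. This event has probability at least $1/2$, so each new marginal has density at most $2$ relative to the old one.

Pull this density back through the generator and apply Talagrand's inequality $W_2^2(\cdot,\gamma_d)\le2\,\mathrm{KL}(\cdot\|\gamma_d)$ [28]. Each marginal has then moved by at most $L\sqrt{2\log2}$ in $W_2$. Hence $W_2\le2W_1+3L$ on the class.

Since $\nu_{\hat\imath}$ has a density, the valid risk equals $\mathbb EW_2^2(\nu_{\hat\imath},\nu)$, which is at most
$$
CL^2\Big(1+\frac dp+\frac{d(d+1)^{p-1}\log(5p)}n\Big).
$$
Choose $p=\lceil\log n/(2\log(d+1))\rceil$, so that $(d+1)^{p-1}\le\sqrt n$. ∎

### A.12 Proof of Theorem 2

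Inequality (4) is Lemma 10. For the lower bounds choose $\beta\in(\alpha,1/2)$, with $\beta<1/6$ in the smooth case. By Lemma 7, $\nu_\Xi\in\mathfrak N$ for all $\Xi\in\mathcal R$. For large $d$ we have $d\exp(d^\alpha)\le H$.

Let $\widehat T$ be an estimator based on $n\le\exp(d^\alpha)$ samples. Under $\nu_0^{\otimes n}$ it is independent of $\Xi$, so Lemma 9 applies conditionally on the data. Since $d\nu_\Xi^{\otimes n}/d\nu_0^{\otimes n}\le e^{dn}$ on $\mathcal R$,
$$
\mathbb E_\Xi\Big[\mathbf 1_{\mathcal R}(\Xi)\;\nu_\Xi^{\otimes n}\big(\|\widehat T-T_{\nu_\Xi}\|^2\le m/1000\big)\Big]\le e^{dn}4^{-H}\le\tfrac14 .
$$
As $\mathbb P(\Xi\in\mathcal R)\ge1/2$, there is a $\Xi\in\mathcal R$ under which the loss exceeds $m/1000$ with probability at least $1/2$. Since $m\ge d/8$, this proves (5).

For the last assertion, take a union bound in Lemma 9 over the collection and use $\exp(\exp(d^\alpha))\,4^{-H}<1/2$. ∎

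### A.13 Proof of Theorem 3

Here $m:=k^8$ and $N:=m+k$. Let $F_j(s):=\prod_{i:\mathbf A_{ji}=1}s_i$. In sign notation, an LPN sample is $\mathbf b=F(s)\odot\xi$, where $\odot$ is the coordinatewise product and the $\xi_j$ are independent signs with mean $1/2$.

*Step 1: reduction to the code.* The map $F$ is $N$-sparse. With $\lambda:=N^{-7}$, Lemma 3 shows that $\nu:=\nu_{F,\lambda}$ lies in $\mathfrak N_N^{\rm sm}(N^C)$ and that $W_2(\nu,\nu_F)\le CN^{-2}$. Couple $Y\sim\nu_F$ optimally with $T_\nu(X)$. Then $\mathbb E\langle X,Y\rangle\ge v(\nu_F)-CN^{-3/2}$, so Lemma 1 gives $\mathbb E|Y-T_{\nu_F}(X)|\le CN^{-1/4}$. Codewords have norm $\sqrt m$, and hence $\|T_\nu-T_{\nu_F}\|^2=o(m)$ uniformly in $\mathbf A$.

Let $d:=N^q$ with an integer $q\ge C/\varepsilon$, and let $S_{\mathbf A}$ be the product of $d/N$ copies of $S_{F,\lambda}$. This gives the first claim.

The OT map to a product is the product of the OT maps. An algorithm for the product yields one for a single factor, by placing the input in a uniformly random block and filling the others with fresh Gaussians. So if the second claim fails, there are $\epsilon>0$ and a polynomial-time $\widehat T$ such that, for infinitely many $k$,
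$$
\mathbb E|\widehat T(\mathbf A,X)-F(s^*)|^2\le(1-4\epsilon)m .
$$
Here $X\sim\gamma_m$, the message $s^*$ maximizes $\langle X,F(s)\rangle$, and the first $k$ source coordinates have been absorbed into the algorithm's randomness.

Clipping to $[-1,1]^m$ does not increase the loss, so we assume that $\widehat T$ takes values there. Then $\mathbb E\langle\widehat T,F(s^*)\rangle\ge2\epsilon m$, and
$$
\mathbb P\big(\langle\widehat T(\mathbf A,X),F(s^*)\rangle\ge\epsilon m\big)\ge\epsilon. \tag{11}
$$

*Step 2: planting the maximizer.* This change of measure is in the spirit of [1]. By Hoeffding's inequality, with probability $1-o(1)$ over $\mathbf A$, we have $|\langle F(s),F(s')\rangle|\le m/k$ for all $s\ne s'$. Slepian's inequality then shows that $\langle X,F(s^*)\rangle/\sqrt m$ stochastically dominates
$$
\sqrt{1-1/k}\,\max_{1\le i\le2^k}g_i+g_0/\sqrt k,
$$
where the $g_i$ are independent standard Gaussians.

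Put $\tau:=\sqrt{2k\log2}$ and $\theta:=\tau/\sqrt m$. The expected number of $g_i$ above $\tau-(\log k)/\tau$ is of order $\sqrt k$, so their maximum exceeds this level with probability $1-o(1)$. Hence $\theta\langle X,F(s^*)\rangle\ge\tau^2-2\log k$ with probability $1-o(1)$. On this event,
$$
2^{-k}\exp\big(\theta\langle X,F(s^*)\rangle-\theta^2m/2\big)\ge k^{-2}.
$$
For a uniform message $s$ independent of $X$, the Gaussian shift formula and (11) give
$$
\begin{aligned}
&\mathbb P\big(\langle\widehat T(\mathbf A,X+\theta F(s)),F(s)\rangle\ge\epsilon m\big)\\
&\qquad=\mathbb E\sum_{s'}2^{-k}e^{\theta\langle X,F(s')\rangle-\theta^2m/2}\,\mathbf 1\{\langle\widehat T(\mathbf A,X),F(s')\rangle\ge\epsilon m\}\ \ge\ (\epsilon-o(1))k^{-2}.
\end{aligned} \tag{12}
$$

*Step 3: the distinguisher.* Given $(\mathbf A,\mathbf b)$, draw $X\sim\gamma_m$ and put $\overline X:=X+2\theta\mathbf b$. Accept if $\langle\widehat T(\mathbf A,\overline X),\mathbf b\rangle\ge\epsilon m/4$.

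Condition on $\mathbf A$, $\overline X$, the algorithm's randomness and, in the LPN case, $s$. The signs $\mathbf b_j$ remain independent, and their means differ from their prior means by at most $2\theta|\overline X_j|$. These differences sum to $o(m)$ except with probability $e^{-cm}$. If $\mathbf b$ is uniform, Hoeffding's inequality therefore shows that the acceptance probability is exponentially small in $m$.

In the LPN case the prior mean of $\mathbf b$ is $F(s)/2$. Thus $\overline X=X+\theta F(s)+\eta$, where the $\eta_j$ are conditionally independent, centered and bounded by $3\theta$. With $\eta_j'$ an independent copy of $\eta_j$, adding $\eta_j$ to a standard Gaussian gives chi-squared divergence $\mathbb Ee^{\eta_j\eta_j'}-1\le C\theta^4$. Given $(\mathbf A,s)$, the laws of $\overline X$ and $X+\theta F(s)$ are therefore within $C\theta^2\sqrt m=O(k^{-3})$ in total variation.

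By (12), $\langle\widehat T(\mathbf A,\overline X),F(s)\rangle\ge\epsilon m$ with probability at least $(\epsilon-o(1))k^{-2}$. When this occurs, Hoeffding's inequality shows that the test accepts, outside an event of exponentially small probability.

The bits of $\overline X$ read by the algorithm can be sampled in polynomial time with exponentially small error. The distinguisher thus has advantage at least $(\epsilon-o(1))k^{-2}$ for infinitely many $k$, which contradicts LPN. ∎
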